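# Conductance of idealized ensemble Hit-and-Run via homothetic copies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider hit-and-run on a convex body $K\subset\mathbb R^n$ in which each direction is the difference of two fresh, independent uniform points of $K$. The paper *Geometry-independent Hit-and-Run via ensemble sampler* analyzes this idealization of an ensemble sampler. Relying on a convexity conjecture, it states that the conductance is $\Omega(n^{-2})$, so that the walk mixes in $O(n^4)$ steps from a warm start. We give a short unconditional proof, valid for every convex body and for sets of every size. The proof averages over small homothetic copies of $K$, in which the difference of two random points has exactly the direction law of the walk. The only geometric theorem it uses is the Brunn–Minkowski inequality.

## 1 Introduction

Random walks have been the main tool for sampling convex bodies since the work of Dyer, Frieze and Kannan [1]. The standard way to bound their conductance, developed by Lovász and Simonovits [2], is to show that steps from nearby points overlap and then apply an isoperimetric inequality. The resulting bounds usually deteriorate when the body is elongated. The paper [3] proposes to remove this dependence by letting the body supply its own directions. This note proves the main theorem of [3].

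**Hit-and-run and its analysis** Hit-and-run [4] moves to a uniform point of a random chord through the current point. For uniformly distributed directions, Lovász [5] proved rapid mixing from a warm start, and Lovász and Vempala [6] bounded the conductance of arbitrarily small sets. These proofs estimate the transition density and a quantile of the step length, and they use a cross-ratio isoperimetric inequality proved by localization. Bounds in terms of the Kannan–Lovász–Simonovits (KLS) constant were obtained by Chen and Eldan [7], Zhang [8], and Kook and Vempala [9]. The last of these bounds the spectral gap by duality, through the divergence equation and a weighted Poincaré inequality.

**Ensemble samplers** Moving one particle along the difference of two others goes back to adaptive direction sampling [10] and also underlies differential evolution MCMC [11]. Goodman and Weare [12] emphasized the affine invariance of ensemble moves. Algorithm 1 of [3] is a hit-and-run of this kind. The analysis in [3] concerns its Algorithm 2, where the two other particles are replaced by exact uniform samples. It follows the plan of [5] through six lemmas and a corollary, which are stated without proofs in the version available to us. It also needs a volume hypothesis on $K$ (Lemma 1 there) and the conjectured convexity of an inner region (Conjecture 1 there). We know of no complete earlier proof.

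**Other geometric techniques** Our argument borrows three ideas. The first is to work at a scale that shrinks near the boundary, as in [6] and in the Whitney-cube analysis of Narayanan, Rajaraman and Srivastava [13]. The second is to obtain isoperimetry from a Minkowski combination of a set with a large convex set, as in Bobkov [14]. The third is to treat a slightly shrunken body first and reach the boundary layer by radial contraction. This is how Kook and Vempala prove their weighted Poincaré inequality [9, Theorem 3.1], and Banerjee et al. [15, Section 6.3] describe a related radial vector field. Our Lemma 4 is a version of this argument for sets.

**Contribution** We prove that the idealized walk of [3] has conductance at least $1/(8000n^2)$ on every convex body. The new ingredient is a comparison of the walk with averages over homothetic copies of $K$ (Lemmas 1 and 2). It removes the need for the density of the direction, the transition density, step-length estimates, cross-ratios, localization, and both extra assumptions of [3]. Like the theorem in [3], our result does not cover the interacting ensemble. A closing remark compares our proof with a much heavier route, through [9] and the recent proof of the KLS conjecture [16], which gives a better mixing time.

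## 2 Preliminary

Let $K\subset\mathbb R^n$ be a convex body and $\pi$ its uniform distribution. We discard the boundary, which is null, so that $K$ is open. We translate $K$ so that its centroid is $0$. All sets are Borel, $|\cdot|$ is volume, and $\|x\|_K=\inf\{s>0:x\in sK\}$ is the gauge of $K$. The points $Y,Y_1,Y_2$ are independent with law $\pi$.

**Algorithm 1** One step of idealized ensemble Hit-and-Run (Algorithm 2 of [3], for one particle)

**Require:** the current point $x\in K$.

1. Draw fresh points $Y_1,Y_2$ and set $Z=Y_1-Y_2$.
2. Return a uniform point of the chord $(x+\mathbb RZ)\cap K$.

Let $P_zf(x)$ be the average of $f$ over the chord through $x$ parallel to $z$. The transition operator is $P=\mathbb E P_Z$. Each $P_z$ is an orthogonal projection in $L^2(\pi)$, so $P$ is self-adjoint and positive semidefinite (compare [17]). Define

$$Q(S)=\int_S P(x,K\setminus S)\,d\pi(x),\qquad \Phi=\inf_{0<\pi(S)<1}\frac{Q(S)}{\min\{\pi(S),1-\pi(S)\}}.$$

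Self-adjointness gives $Q(S)=Q(K\setminus S)$.

We use two classical results. The second is needed only to pass from conductance to mixing.

* **Brunn–Minkowski** [18]. For bounded open $U,V\subset\mathbb R^n$ and $0<\theta<1$, we have $|(1-\theta)U+\theta V|\ge|U|^{1-\theta}|V|^\theta$.
* **Cheeger's inequality** [19]. A reversible Markov kernel with conductance $\Phi$ has spectral gap at least $\Phi^2/8$.

Finally, set

$$\eta=\frac1{4n},\qquad r(x)=\frac12\min\{1-\|x\|_K,\ \eta\},\qquad C_x=x+r(x)K,\qquad L=(1-\eta)K.$$

Each copy $C_x$ lies in $K$, because $\|x\|_K+r(x)<1$. The function $r$ is Lipschitz, equals $\eta/2$ on the *core* $L$, and tends to $0$ at the boundary of $K$.

## 3 A Road Map

Fix $S\subset K$, and record the fraction of each copy that it fills:

$$a(x)=\frac{|S\cap C_x|}{|C_x|}=\mathbb P\big(x+r(x)Y\in S\big),\qquad \beta=\int_K\min\{a,1-a\}\,d\pi .$$

The function $a$ is continuous on $K$, and $\beta$ measures how much $S$ splits the copies.

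The points $x+r(x)Y_1$ and $x+r(x)Y_2$ lie on a common chord parallel to $Y_1-Y_2$. So whenever $S$ splits copies, it also splits chords used by the walk. Lemmas 1 and 2 turn this into $\beta\le 8Q(S)$.

The remaining work does not involve the walk. Nearby copies overlap, so $a$ cannot drop abruptly (Lemma 3). The set $\{a>1/2\}$ is therefore surrounded by a sizeable layer of points whose copies are split (Lemma 4). This bounds $\beta$ from below.

## 4 Idealized Ensemble Hit-and-Run

We begin with a change of variables. For $y\in K$, put

$$F_y(x)=x+r(x)y,\qquad J(x,y)=1+\langle\nabla r(x),y\rangle .$$

The gradient exists for almost every $x$, and statements about $J$ refer to such $x$.

**Lemma 1.** *For every $y\in K$ and every bounded Borel function $g$,*

$$\int_K g\,d\pi=\int_K g(F_y(x))\,J(x,y)\,d\pi(x).\tag{1}$$

*Moreover, $\mathbb E J(x,Y)=1$ and $\frac12\le J(x,y)\le n+1$.*

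*Proof.* For $s\ge0$ we have $\|x+sy\|_K\le\|x\|_K+s$, and hence $r(x+sy)\ge r(x)-s/2$. Thus $J\ge\frac12$.

Identity (1) is trivial for $y=0$. Otherwise, on a chord $\{z+sy:s_0<s<s_1\}$ of $K$, the map $F_y$ acts by $s\mapsto s+r(z+sy)$. This function is Lipschitz and strictly increasing, fixes both endpoints, and has derivative $J$. Substitution on each chord and Fubini's theorem give (1).

Since $\mathbb EY=0$, we have $\mathbb EJ(x,Y)=1$. The upper bound is the classical Minkowski–Radon argument. The function $J(x,\cdot)$ is affine and positive on $K$. For $0<s<1$ it is therefore at least $sJ(x,y)$ on the set $sy+(1-s)K$, which has measure $(1-s)^n$. Hence

$$1=\mathbb EJ(x,Y)\ge J(x,y)\int_0^1(1-s)^n\,ds=\frac{J(x,y)}{n+1}.\qquad\blacksquare$$

The next lemma is the only step that uses the law of the direction.

**Lemma 2.** $\beta\le 8Q(S)$.

*Proof.* Let $f=\mathbf 1_S$. Fix distinct $y_1,y_2\in K$ and let $p=P_{y_1-y_2}f$. The difference $F_{y_1}(x)-F_{y_2}(x)$ is parallel to $y_1-y_2$, so $p\circ F_{y_1}=p\circ F_{y_2}$. By the triangle inequality, and then by (1) with $J\ge\frac12$,

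$$\int_K|f\circ F_{y_1}-f\circ F_{y_2}|\,d\pi\le\sum_{i=1}^2\int_K|f-p|\circ F_{y_i}\,d\pi\le4\int_K|f-p|\,d\pi=8\int_S(1-p)\,d\pi .$$

The equality holds because $f-p$ has mean zero, is nonnegative on $S$, and is nonpositive elsewhere.

Now average over $(y_1,y_2)=(Y_1,Y_2)$. The right side becomes $8Q(S)$. The left side becomes $\int_K2a(1-a)\,d\pi$, which is at least $\beta$. $\blacksquare$

To bound $\beta$ from below, let

$$A=\{a>\tfrac12\},\qquad N=\{\tfrac16\le a\le\tfrac12\}.$$

Then $A$ is open and $\pi(N)\le6\beta$. A short move from $A$ cannot jump over $N$:

**Lemma 3.** *Let $x\in A$, $y\in K$ and $x'=x+\eta r(x)(y-x)$. If $r(x)\le r(x')\le(1+\eta)r(x)$, then $x'\in A\cup N$.*

*Proof.* Write $r=r(x)$ and consider

$$D=x+r\big(\eta y+(1-\eta)K\big)=x'+r\big(\eta x+(1-\eta)K\big).$$

By convexity, the first expression gives $D\subset C_x$, and the second gives $D\subset x'+rK\subset C_{x'}$. Also $|D|=(1-\eta)^n|C_x|\ge\frac34|C_x|$. Since $S$ fills more than half of $C_x$, it follows that $|S\cap C_{x'}|\ge|S\cap D|\ge\frac14|C_x|$. Finally, $|C_{x'}|\le(1+\eta)^n|C_x|\le\frac32|C_x|$, so $a(x')\ge\frac16$. $\blacksquare$

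We apply this to two moves: toward an arbitrary point of the core, and toward the origin.

**Lemma 4.** *If $|A\cap L|\le\frac12|L|$, then $|A|\le160n^2|N|$.*

*Proof.* *The core.* Let $\theta=\eta^2/2$. Since $r=\eta/2$ on the convex set $L$, Lemma 3 shows that $(1-\theta)(A\cap L)+\theta L$ is contained in $(A\cap L)\cup N$. By Brunn–Minkowski,

$$|A\cap L|+|N|\ge|A\cap L|^{1-\theta}|L|^\theta\ge2^\theta|A\cap L|\ge(1+\theta/2)\,|A\cap L| .$$

Therefore

$$|A\cap L|\le64n^2|N|.\tag{2}$$

*The boundary layer.* Let $R(x)=(1-\eta r(x))x$. This map lowers the gauge by at most $\eta r(x)$, so $r(x)\le r(R(x))\le(1+\eta)r(x)$. Lemma 3 with $y=0$ gives $R(A)\subset A\cup N$.

The map $R$ is Lipschitz. It is injective, because $r$ is nonincreasing along each ray from $0$ and so $R$ is strictly increasing along that ray. Almost everywhere, $-\langle\nabla r(x),x\rangle$ equals $0$ on $L$ and equals $\|x\|_K/2\ge\frac38$ outside $L$. Since $nr\le\frac18$, the Jacobian of $R$ satisfies

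$$(1-\eta r)^n\left(1-\frac{\eta\langle\nabla r,x\rangle}{1-\eta r}\right)\ \ge\ \begin{cases}1-\frac\eta8&\text{on }L,\\[2pt] \big(1-\frac\eta8\big)\big(1+\frac{3\eta}8\big)\ge1+\frac\eta8&\text{on }K\setminus L.\end{cases}$$

Integrating over $A$ gives

$$|A|+|N|\ge|R(A)|\ge|A|+\frac\eta8\big(|A|-2|A\cap L|\big).$$

Thus $|A|\le2|A\cap L|+32n|N|$, and (2) finishes the proof. $\blacksquare$

We can now prove Theorem 1 of [3].

**Theorem 1.** *For every convex body $K\subset\mathbb R^n$, the idealized walk $P$ has conductance*

$$\Phi\ge\frac1{8000\,n^2}.$$

*Moreover, let $M\ge1$ and $\varepsilon\ge0$, and let $\nu$ be a distribution on $K$ with $\nu(S)\le M\pi(S)+\varepsilon$ for all $S$. Then for every $T\ge0$, with $c=10^{-9}$,*

$$d_{\mathrm{TV}}(\nu P^T,\pi)\le\varepsilon+\sqrt M\,e^{-cT/n^4}.\tag{3}$$

*In particular, $O(n^4\log(M/\delta))$ steps bring the distance down to $\varepsilon+\delta$, for any $0<\delta\le\frac12$.*

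The case $M=1$ is the $\varepsilon$-warm start of [3], and the case $\varepsilon=0$ is the usual $M$-warm start.

*Proof.* Replacing $S$ by its complement preserves $Q(S)$ and replaces $a$ by $1-a$. The sets $\{a>\frac12\}$ and $\{a<\frac12\}$ are disjoint, so we may assume $|A\cap L|\le\frac12|L|$.

Apply (1) to $\mathbf 1_S$ and average over $y=Y$:

$$\pi(S)=\int_K\mathbb E\big[\mathbf 1_S(F_Y(x))\,J(x,Y)\big]\,d\pi(x).$$

By Lemma 1, the integrand is at most $1$ and also at most $(n+1)a(x)$. Use the first bound on $A$. Use the second outside $A$, where $a=\min\{a,1-a\}$. Lemma 4, the bound $\pi(N)\le6\beta$ and Lemma 2 then give

$$\pi(S)\le\pi(A)+(n+1)\beta\le(960n^2+n+1)\beta\le8000\,n^2\,Q(S).$$

This proves the conductance bound.

For (3), note that the positive part $\nu_1$ of $\nu-M\pi$ has mass $m\le\varepsilon$. Hence $\nu=g\pi+\nu_1$, where $0\le g\le M$ and $\int g\,d\pi=1-m$. The centered function $g_0=g-(1-m)$ satisfies $\|g_0\|_2\le\|g\|_2\le\sqrt M$, and

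$$\nu P^T-\pi=(P^Tg_0)\,\pi+(\nu_1P^T-m\pi).$$

On any set, the second term is at most $m$ in absolute value, and the first is at most $\|P^Tg_0\|_2$. Since $P$ is positive semidefinite, Cheeger's inequality gives $\|P^Tg_0\|_2\le(1-\Phi^2/8)^T\sqrt M$. This proves (3). $\blacksquare$

Algorithm 2 of [3] moves $d$ particles independently, so its kernel is $P^{\otimes d}$. On mean-zero functions this operator has the same norm as $P$. Thus (3) also holds for the joint law of the particles, with warmness measured against $\pi^{\otimes d}$.

**Remark (comparison with the spectral route).** The duality argument of [9, Proposition 2.1] adapts to this walk, at the price of two deep inputs from recent preprints. Neither is used above.

* Every isotropic log-concave law has Poincaré constant at most a universal $C$ [16, Theorem 1.1]. This is the KLS conjecture.
* Suppose $n\ge2$ and $K$ contains a unit ball. Then every mean-zero $f\in L^2(\pi)$ equals $\operatorname{div}u$ for some $u\in H_0^1(K;\mathbb R^n)$ with $\|\nabla u\|_2^2\le(1+O(n^2C_\pi))\|f\|_2^2$, where $C_\pi$ is the Poincaré constant of $\pi$ [9, Lemma 1.3, Theorem 1.4, Corollary 3.2].

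By affine invariance we may take $K$ isotropic, so that it contains a unit ball [20, Theorem 4.1]. The function $g_Z=\frac12Z^{\mathsf T}(\nabla u)Z$ satisfies $P_Zg_Z=0$ and $\mathbb Eg_Z=f$. The Poincaré inequality for the isotropic log-concave vector $Z/\sqrt2$ gives $\mathbb E\|g_Z\|_2^2\le\|f\|_2^2+4C\|\nabla u\|_2^2$. By Cauchy–Schwarz,

$$\|f\|_2^4=\big(\mathbb E\langle f-P_Zf,g_Z\rangle\big)^2\le O(n^2)\,\|f\|_2^2\,\langle f,(I-P)f\rangle .$$

These inputs therefore give a spectral gap $\Omega(n^{-2})$. This yields the same order of conductance as Theorem 1 and improves the warm-start mixing time to $O(n^2)$. Lemmas 1–4 show that the theorem of [3] needs neither input.
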